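\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Actor-Critic without Projections:\\ Tight Bounds on the Bias of Weight Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deb, Ganesh and Bhatnagar stabilize multi-timescale actor-critic algorithms by adding a weight decay term $-\epsilon z$ to a softmax actor, in place of a projection. This paper determines how much reward that term can cost. For $K\ge3$ actions, any fixed action features and any Robbins--Monro step-sizes, we find the exact order, as $\epsilon\to0$, of the worst limiting suboptimality over one-state problems.

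For one-hot features the order is $\epsilon^{1/(K-1)}(\log\frac1\epsilon)^{-(K-2)/(K-1)}$, and no features do better. Pinning one logit to zero makes it $1/\log\frac1\epsilon$. For cumulative features it is the reciprocal of the $(K-2)$-fold iterated logarithm of $1/\epsilon$. In general, if the features form a non-obtuse simplex, the order is read off from a weighted graph attached to the simplex. Otherwise the suboptimality does not tend to zero. The lower bound holds from every initial point, with a probability that does not depend on $\epsilon$, and has a finite-time version for all small deterministic decay schedules. The upper bound extends to all equilibria of the actor's ODE in finite discounted MDPs with an exact critic and separate parameters for each state. Finally, for affinely independent features, we show that a penalty with a dead zone keeps the iterates stable and loses only $O(\epsilon)$ on one-state problems.
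\end{abstract}

\section{Introduction}

A stochastic approximation (SA) algorithm searches for a zero of a map $h$ through the noisy recursion
\[
x_{t+1}=x_t+\alpha_t\big(h(x_t)+M_{t+1}\big).
\]
The ordinary differential equation (ODE) method identifies its limit, provided that the iterates stay bounded. Borkar and Meyn \cite{BM} showed that they do when the scaled drift $h(cx)/c$ has a limit, as $c\to\infty$, whose ODE has a globally asymptotically stable origin. This test was extended to two timescales in \cite{LB}, and to any number of timescales by Deb, Ganesh and Bhatnagar \cite{DGB}.

A softmax actor does not pass the test, because its policy gradient is bounded and disappears under the scaling. The customary remedy is to project the actor onto a compact set \cite{BL,DWS}. Both actor-critic applications in \cite{DGB} use weight decay instead. Written for rewards, their actor is
\begin{equation}\label{eq:actor}
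z_{t+1}=z_t+\eta_t\big(\rho_t\delta_t\nabla\log\pi_{z_t}(a_t|s_t)-\epsilon z_t\big),
\end{equation}
where $\delta_t$ is the temporal difference error, $\rho_t$ is an importance ratio and $\epsilon>0$ is small. The scaled ODE is now $\dot z=-\epsilon z$. It is argued in \cite{DGB} that the actor approaches an $\epsilon$-neighbourhood of the stationary set of the original objective.

Can this be improved to a guarantee on the reward? There is reason to expect a strong one. In a one-state problem with affinely independent features, the original objective has no suboptimal stationary point, and the maximizer of the regularized objective loses only $O(\epsilon\log^2\frac1\epsilon)$. We show that the algorithm can lose far more, and we find the exact order of the worst-case loss for every choice of features. Table~\ref{tab} gives three examples. They describe the same set of policies, yet accuracy $\Delta$ requires $1/\epsilon$ to be roughly $\Delta^{-(K-1)}$ for the first, exponential in $1/\Delta$ for the second, and a tower of $K-2$ exponentials for the third.

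\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
Features & Feature $\zeta_i$ of action $i$ & Worst limiting loss\\
\hline
one-hot & $e_i$ & $\epsilon^{1/(K-1)}(\log\frac1\epsilon)^{-(K-2)/(K-1)}$\\
pinned & $e_i$ for $i<K$, and $\zeta_K=0$ & $1/\log\frac1\epsilon$\\
cumulative & $(e_1+\dots+e_{i-1})/\sqrt K$ & $1/\log\cdots\log\frac1\epsilon$ \ ($K-2$ logarithms)\\
\hline
\end{tabular}
\caption{Exact orders on one-state problems as $\epsilon\to0$, for fixed $K\ge3$.}\label{tab}
\end{table}

The closest earlier work is that of Ani\c{t}a and Turinici \cite{AT}, who study this recursion on bandits with one-hot features. They prove convergence to a unique maximizer when $\epsilon$ exceeds the range of the mean rewards. They also show that the maximum regularized value tends to the optimal value as $\epsilon\to0$, and they leave the choice of a decay schedule open. To our knowledge, the quality of the points actually reached for small $\epsilon$ had not been determined. The log-barrier penalty behaves very differently: for tabular policies, all of its stationary points have a loss linear in the coefficient \cite{AKLM}.

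Without regularization, exact softmax policy gradient converges at rate $O(1/t)$ with instance-dependent constants \cite{MXSS}, but can take exponential time in Markov decision processes (MDPs) \cite{LWCC}. Baudry et al.\ \cite{Bau} and Lattimore \cite{Lat} give regret lower bounds for constant step-sizes that are too large. Our main hard instance has two nearly tied actions and $K-2$ bad ones. This shape, and the observation that the noise picks a winner between the two good actions, appear in \cite{Lat}. Lin et al.\ \cite{Lin} give feature conditions for unregularized global convergence. For $K=3$ these include an acute-angle condition that cannot be dropped, which anticipates our obtuse case. We also use Fiedler's correspondence between simplices and graphs \cite{Fie}. Our argument in the obtuse case adapts the maximum-margin comparison of Soudry et al.\ \cite{Sou}, whose analysis of logistic regression also produces iterated logarithms.

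Section~\ref{sec:not} sets up the problem and defines the rate. Section~\ref{sec:main} states the main results and Section~\ref{sec:proof} proves them. Section~\ref{sec:app} applies them to the two algorithms of \cite{DGB} and analyzes a better penalty. Section~\ref{sec:conc} concludes.

\section{Notations and Assumptions}\label{sec:not}

There are $K\ge3$ actions, with features $\zeta_1,\dots,\zeta_K\in\mathbb R^d$ of norm at most one. The policy is $\pi_z(i)\propto\exp\ip{z}{\zeta_i}$. A \emph{bandit} is a one-state problem in which action $i$ yields an independent Bernoulli reward with mean $r_i$. We write
\[
J(z)=\sum_i\pi_z(i)r_i,\qquad A_z(i)=r_i-J(z),\qquad \gap(z)=\max_iA_z(i),
\]
so that $\nabla J(z)=\sum_i\pi_z(i)A_z(i)\zeta_i$. We abbreviate $\pi_t=\pi_{z_t}$ and $A_t=A_{z_t}$.

On a bandit, the temporal difference error is the reward $R_{t+1}$ minus a baseline $v_t$ supplied by the critic. Allowing a deterministic decay schedule $\epsilon_t\ge0$, the actor becomes
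\begin{equation}\label{eq:rec}
z_{t+1}=(1-\epsilon_t\eta_t)z_t+\eta_tg_t,\qquad g_t=\rho_t(R_{t+1}-v_t)(\zeta_{a_t}-\bar\zeta_t),\qquad \bar\zeta_t=\sum_i\pi_t(i)\zeta_i .
\end{equation}
The initial point $z_0$ is arbitrary and deterministic. We assume the following.
\begin{itemize}
\item[\textbf{(A:1)}] The step-sizes are deterministic and positive, with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.
\item[\textbf{(A:2)}] Either $a_t\sim\pi_t$ and $\rho_t=1$, or $a_t\sim\mu$ for a fixed $\mu$ of full support and $\rho_t=\pi_t(a_t)/\mu(a_t)$.
\item[\textbf{(A:3)}] The baseline $v_t$ is a given function of the past actions, the past rewards and $\pi_0,\dots,\pi_t$. It is continuous in the policies, and $|v_t|\le B$ for a constant $B$.
\end{itemize}
Section~\ref{sec:app} verifies \textbf{(A:3)} for both critics of \cite{DGB}. Let $\F_t$ be the history before $a_t$ is drawn. Then $g_t=\nabla J(z_t)+M_{t+1}$, where the $M_{t+1}$ are uniformly bounded martingale differences.

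Let $W$ be the span of the differences $\zeta_i-\zeta_j$. The projection of $z_t$ on $W$ determines the policy and also obeys \eqref{eq:rec}, so we take $z_0\in W$. Constants $c,C>0$ may change from line to line. They may depend on the features (hence on $K$), on $z_0$ and on the data in \textbf{(A:1)}--\textbf{(A:3)}. They never depend on the rewards, the decay or $t$. For small $\epsilon$ we put
\[
\ell_0=1/\epsilon,\qquad \ell_{k+1}=\log\ell_k .
\]
We now define the rate $\Psi(\epsilon)$, beginning with the case that can be drawn.

\subsection{The 3-Action Case}
Three features form a triangle. If it is acute, the foot of each altitude splits the opposite side into two fractions. Let $p$ be the smallest of these six fractions. Then $\Psi(\epsilon)=\epsilon^p\ell_1^{p-1}$. If the triangle is right-angled, $\Psi(\epsilon)=1/\ell_1$. If it is obtuse or degenerate, $\Psi(\epsilon)=1$.

\subsection{The $K$-Action Case}
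Suppose that the features are affinely independent. Let $\nu_1,\dots,\nu_K\in W$ be the gradients of the barycentric coordinates, defined by
\[
\ip{\nu_i}{\zeta_j-\zeta_k}=\mathbf 1\{i=j\}-\mathbf 1\{i=k\}.
\]
Put $L_{ij}=\ip{\nu_i}{\nu_j}$, and let $P_{ii}=0$ and $P_{ij}=-L_{ij}/L_{ii}$ for $j\ne i$. Since $\sum_i\nu_i=0$, every row of $P$ sums to one. Row $i$ lists the barycentric coordinates of the foot of the altitude from $\zeta_i$.

The features form a \emph{non-obtuse simplex} if they are affinely independent and all $P_{ij}\ge0$. In that case, join $i$ and $j$ by an edge, written $i\sim j$, when $P_{ij}>0$. This graph is connected. Indeed, if a nonempty proper subset $S$ had no edge to its complement, then $\sum_{i\in S}\nu_i$ would be orthogonal to its own negative and so would vanish, contrary to the definition of the $\nu_i$.

Let $D$ be the diameter of the graph, and define
\begin{equation}\label{eq:psi}
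p=\min_{\dist(a,b)=D}\ \sum_{j:\,\dist(a,j)=D-1}P_{bj}\ \in(0,1],\qquad\qquad \Psi(\epsilon)=\ell_{D-1}^{-p}\,\ell_D^{-(1-p)} .
\end{equation}
Thus $p$ is the least probability that the random walk $P$ steps from one end of a diameter towards the other. If the features do not form a non-obtuse simplex, we set $\Psi(\epsilon)=1$.

\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:main}
Assume \textbf{(A:1)}--\textbf{(A:3)}. There are $c,C,q,\bar\epsilon>0$ such that the following hold for every constant decay $\epsilon_t\equiv\epsilon\in(0,\bar\epsilon]$.
\begin{itemize}
\item[(i)] On every bandit, $\limsup_t\gap(z_t)\le C\Psi(\epsilon)$ almost surely.
\item[(ii)] On some bandit, which may depend on $\epsilon$, we have $\Prob\big(\liminf_t\gap(z_t)\ge c\Psi(\epsilon)\big)\ge q$.
\end{itemize}
\end{theorem}

Each part follows from a more general statement. For the first, consider a finite MDP with rewards in $[0,1]$ and discount factor $\gamma\in[0,1)$. Give each state its own parameter $z(s)$, so that $\pi_z(i|s)\propto\exp\ip{z(s)}{\zeta_i}$. If the critic is exact and state $s$ is sampled with frequency $w(s)$, the ODE of \eqref{eq:actor} is
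\begin{equation}\label{eq:ode}
\dot z(s)=w(s)\sum_i\pi_z(i|s)A^{\pi_z}(s,i)\zeta_i-\epsilon z(s),
\end{equation}
where $A^{\pi}$ is the advantage function. The frequencies may depend on $z$.

\begin{theorem}\label{thm:upper}
Let the features form a non-obtuse simplex. There are $C,\bar\epsilon>0$, depending only on the features, with the following property. If $w(s)\ge w_{\min}>0$ for all $s$ and $\epsilon'=(1-\gamma)\epsilon/w_{\min}\in(0,\bar\epsilon]$, then every equilibrium $z$ of \eqref{eq:ode} satisfies
\[
\max_s\big(V^*(s)-V^{\pi_z}(s)\big)\le\frac{C\,\Psi(\epsilon')}{(1-\gamma)^2}.
\]
\end{theorem}

For the second, define the memory of a schedule by $m_0=0$ and $m_{t+1}=(1-\epsilon_t\eta_t)m_t+\eta_t$, and let
\[
T_\epsilon=\sup\{T:\ m_t\le1/\epsilon\text{ for all }t\le T\}.
\]
We always take $\bar\epsilon\sup_t\eta_t\le\frac12$. For schedules in $[0,\bar\epsilon]$ we then have $m_t\le\sum_{n<t}\eta_n$, and $T_\epsilon=\infty$ when $\epsilon_t\equiv\epsilon$.

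\begin{theorem}\label{thm:lower}
Assume \textbf{(A:1)}--\textbf{(A:3)}. There are $c,q,\bar\epsilon>0$ and $t_0$ with the following property. For every $\epsilon\in(0,\bar\epsilon]$ there is a bandit on which every deterministic schedule with values in $[0,\bar\epsilon]$ satisfies
\[
\Prob\big(\gap(z_t)\ge c\Psi(\epsilon)\ \text{ for all }t_0\le t\le T_\epsilon\big)\ge q .
\]
\end{theorem}

For the two most common parameterizations, the bad event is not rare.

\begin{theorem}\label{thm:half}
For one-hot or pinned features, Theorems~\ref{thm:main}(ii) and~\ref{thm:lower} hold with any prescribed $q<\frac12$. The constants $c,\bar\epsilon,t_0$ then depend on $q$.
\end{theorem}

\subsection{Consequences of the General Formula}
\begin{enumerate}
\item \textbf{The examples in Table~\ref{tab}.} One-hot features have $\nu_i=e_i-\mathbf 1/K$. The graph is complete, so $D=1$ and $p=1/(K-1)$. Pinned features in $\mathbb R^{K-1}$ have $\nu_i=e_i$ for $i<K$ and $\nu_K=-\mathbf 1$. The graph is a star, so $D=2$ and $p=1$. Cumulative features in $\mathbb R^{K-1}$ have $\nu_i=\sqrt K(e_{i-1}-e_i)$, with $e_0=e_K=0$. The graph is a path, so $D=K-1$ and $p=1$.

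\item \textbf{No features beat one-hot.} If $D\ge2$, then $\Psi\ge1/\ell_1$. If $D=1$, then $\Psi=(\epsilon\ell_1)^p/\ell_1$ with $p=\min_{a\ne b}P_{ba}\le1/(K-1)$.

\item \textbf{Decay schedules.} By \textbf{(A:1)}, $\sum_{t<T}\eta_t\le C\sqrt T$. Apply Theorem~\ref{thm:lower} with $1/\epsilon=C\sqrt T$. For each large $T$ we obtain one bandit on which every schedule in $[0,\bar\epsilon]$ has $\E\gap(z_T)\ge c\Psi(T^{-1/2})$. For one-hot features this is $T^{-1/(2K-2)}$ up to a logarithm. For cumulative features, the number of samples needed for accuracy $\Delta$ is at least a tower of $K-2$ exponentials in $c/\Delta$.
\end{enumerate}

\begin{remark}
For affinely independent features, let $b$ be a best action. Evaluating $J-\frac\epsilon2\|\cdot\|^2$ at $\ell_1\nu_b$ shows that its global maximizers have gap $O(\epsilon\ell_1^2)$. This is $o(\Psi(\epsilon))$, so the loss in Theorem~\ref{thm:main} comes from other stationary points created by the penalty.
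\end{remark}

\subsection{Proof Sketch of Theorem~\ref{thm:main}}
For affinely independent features we use the coordinates $y_i(z)=-\ip{\nu_i}{z}$. Every $z\in W$ equals $\sum_j\nu_j\log\pi_z(j)$, since both sides have the same inner product with each $\zeta_j-\zeta_k$. Hence $y_i=-\sum_jL_{ij}\log\pi_z(j)$, that is,
\begin{equation}\label{eq:star}
\pi_z(i)=e^{-y_i(z)/L_{ii}}\prod_j\pi_z(j)^{P_{ij}} .
\end{equation}
For a non-obtuse simplex, both bounds come from this identity.
\begin{enumerate}
\item \textbf{One logarithm per edge.} At an equilibrium, $|y_i|\le\pi_z(i)/\epsilon$. Then \eqref{eq:star} forces $\pi_z(j)/\epsilon\ge c\ell_k$ at distance $k$ from the most likely action. This limits the advantage that any action can have.
\item \textbf{The reverse inequality along a path.} Replace $\pi_z(j)/\epsilon$ by the discounted sum of $\pi_t(j)$ over time. H\"older's inequality turns \eqref{eq:star} into upper bounds $C\ell_k$ on these sums. An action at distance $D$ receives total weight at most $C/\Psi$, which is too little to exploit an advantage of $c\Psi$.
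\item \textbf{Entering the trap.} The second step applies once the iterate is in a fixed open set. It gets there at a fixed time with positive probability.
\end{enumerate}

\section{Proof of the Main Results}\label{sec:proof}

For a non-obtuse simplex we take $\epsilon$ so small that $\ell_0\ge\dots\ge\ell_D\ge1$. In this range $\Psi$ is increasing and $1/\ell_{D-1}\le\Psi\le1$.

\subsection{Showing the upper bound (Theorems~\ref{thm:upper} and~\ref{thm:main}(i))}

\begin{lemma}\label{lem:upper}
Let the features form a non-obtuse simplex. Suppose that $z\in W$ and $A\in[-1,1]^K$ satisfy $\pi_z(i)A_i=-\epsilon y_i(z)$ for all $i$. If $\epsilon\le\bar\epsilon$, then $\max_iA_i\le C\Psi(\epsilon)$. Here $C$ and $\bar\epsilon$ depend only on the features.
\end{lemma}
\begin{proof}
Put $I_i=\pi_z(i)/\epsilon$, so that $|y_i|\le I_i$. Let $a$ be a most likely action, so that $I_a\ge\ell_0/K$, and write $|j|=\dist(a,j)$.

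Let $m=\min(1,\min_iI_i)$ and $H_i=I_i/m\ge\max(1,I_i)$. The rows of $P$ sum to one, so \eqref{eq:star} also holds with $I$ or $H$ in place of $\pi_z$. It gives $\prod_jH_j^{P_{ij}}\le H_ie^{H_i/L_{ii}}$, and hence
\begin{equation}\label{eq:edge}
\log H_j\le CH_i\qquad\text{whenever }i\sim j .
\end{equation}
If $m<1$, then some $H_i$ equals $1$, and by connectedness \eqref{eq:edge} bounds every $H_j$ by a constant. For small $\epsilon$ this contradicts $H_a\ge\ell_0/K$. So $I=H\ge1$. Applying \eqref{eq:edge} along shortest paths from $a$ gives $I_j\ge c\ell_{|j|}$ for all $j$.

Suppose that $A_b>0$. Then $y_b<0$, and \eqref{eq:star} gives
\[
A_b=\frac{|y_b|}{I_b}=|y_b|e^{-|y_b|/L_{bb}}\prod_jI_j^{-P_{bj}}\le C\prod_j\ell_{|j|}^{-P_{bj}} .
\]
There are four cases.
\begin{itemize}
\item If $|b|=D$, the neighbours of $b$ are at distance $D-1$ or $D$ from $a$. Those at distance $D-1$ have total weight at least $p$. So the last product is at most $\Psi$.
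\item If $|b|\le D-2$, the product is at most $1/\ell_{D-1}\le\Psi$.
\item If $|b|=D-1\ge1$, some neighbour $j$ has $|j|=D-2$. The product is at most $\ell_{D-2}^{-P_{bj}}\le C/\ell_{D-1}\le C\Psi$.
\item If $|b|=D-1=0$, then $b=a$ and $p\le\frac12$. Since $1\le I_j\le\ell_0$, \eqref{eq:star} gives $|y_a|\le L_{aa}\ell_1$. Thus $A_a\le C\ell_1/\ell_0\le C\Psi$. \qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $\sum_i\pi_z(i|s)A^{\pi_z}(s,i)=0$. So at an equilibrium $z(s)\in W$, and taking the inner product of \eqref{eq:ode} with $\nu_i$ gives
\[
\pi_z(i|s)\,(1-\gamma)A^{\pi_z}(s,i)=-\frac{(1-\gamma)\epsilon}{w(s)}\,y_i(z(s)).
\]
Since $(1-\gamma)|A^{\pi_z}|\le1$, Lemma~\ref{lem:upper} bounds every advantage by $h=C\Psi(\epsilon')/(1-\gamma)$. The Bellman optimality operator therefore maps $V^{\pi_z}$ to at most $V^{\pi_z}+h$. Iterating it gives $V^*\le V^{\pi_z}+h/(1-\gamma)$.
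\end{proof}

We use the following special case of \cite[Proposition~3]{BT}.

\begin{lemma}[Bertsekas and Tsitsiklis]\label{lem:BT}
Let $f$ be bounded below and have a Lipschitz gradient. Let $z_{t+1}=z_t+\eta_t(-\nabla f(z_t)+M_{t+1})$, with step-sizes as in \textbf{(A:1)} and uniformly bounded martingale differences. Then, almost surely, $f(z_t)$ has a finite limit and $\nabla f(z_t)\to0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The claim is trivial unless the features form a non-obtuse simplex. Apply Lemma~\ref{lem:BT} to the coercive function $f=\frac\epsilon2\|\cdot\|^2-J$. Almost surely the iterates are bounded and all of their limit points are stationary. Theorem~\ref{thm:upper}, with one state and $\gamma=0$, bounds the gap at these points.
\end{proof}

\subsection{Showing the lower bound (Theorems~\ref{thm:lower} and~\ref{thm:main}(ii))}

Throughout, the schedule lies in $[0,\bar\epsilon]$, and $t_0$ is so large that $\eta_t\le1$ for $t\ge t_0$. For a sequence $f$ and $t\ge t_0$, define the discounted sum
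\[
\Sm_t[f]=\sum_{n=t_0}^{t-1}\eta_nf_n\prod_{k=n+1}^{t-1}(1-\epsilon_k\eta_k).
\]
Then $\Sm_{t+1}[f]=(1-\epsilon_t\eta_t)\Sm_t[f]+\eta_tf_t$ and $\Sm_t[1]\le m_t$.

\begin{lemma}\label{lem:sums}
\begin{itemize}
\item[(i)] Let $\xi_n$ be $\F_{n+1}$-measurable, with $\E[\xi_n|\F_n]=0$ and $|\xi_n|\le C$. Then for $h>0$,
\[
\Prob\Big(\sup_t|\Sm_t[\xi]|>h\ \Big|\ \F_{t_0}\Big)\le4C^2h^{-2}\sum_{n\ge t_0}\eta_n^2 .
\]
\item[(ii)] Let $\Lambda>0$, and suppose that $0\le f_n\le1$ and $\Sm_n[f]\le\Lambda F_n$ for $t_0\le n<t$. Then $\Sm_t[f\mathbf 1\{F\le h\}]\le\Lambda h+1$ for all $h\ge0$.
\item[(iii)] If in addition $F_n\ge F_*\ge0$ for $t_0\le n<t$, then for $\sigma>0$,
\[
\Sm_t[fe^{-\sigma F}]\le\sum_{k\ge0}\big(\Lambda(F_*+k+1)+1\big)e^{-\sigma(F_*+k)}.
\]
The right side tends to zero as $F_*\to\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The discount factors are nondecreasing in $n$ and end at $1$. So $\Sm_t[\xi]$ is a convex combination of the sums $\sum_{n=k}^{t-1}\eta_n\xi_n$ for $t_0\le k<t$. Each of these is at most $2\sup_k|\sum_{n=t_0}^{k}\eta_n\xi_n|$ in absolute value. Now apply Doob's inequality.

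(ii) Let $n<t$ be the last index with $F_n\le h$; if there is none, the sum is zero. The sum is at most $\Sm_{n+1}[f]\le\Lambda h+1$.

(iii) Split the sum according to $F_n\in[F_*+k,F_*+k+1)$ and use (ii).
\end{proof}

The next lemma holds for arbitrary features.

\begin{lemma}\label{lem:steer}
Let $O\subset W$ be open and nonempty. For every large $t_0$ there are $q,\bar\epsilon>0$ such that $\Prob(z_{t_0}\in O)\ge q$ for all $r\in[\frac14,\frac34]^K$ and all schedules in $[0,\bar\epsilon]$.
\end{lemma}
\begin{proof}
Fix $z^*\in O$ and put $x_t=z^*-z_t$. At each $t<t_0$ we prescribe an action and a reward as functions of the past. Choose $R_{t+1}\in\{0,1\}$ with $|R_{t+1}-v_t|\ge\frac12$. The numbers $f_i=\pi_t(i)\ip{x_t}{\zeta_i-\bar\zeta_t}$ sum to zero, so we can choose $a_t$ with
\[
\sgn(R_{t+1}-v_t)\,f_{a_t}\ge\frac1{2K}\sum_i|f_i| .
\]
Since $\rho_t\ge\pi_t(a_t)$ and $x_t\in W$, this gives $\ip{x_t}{g_t}\ge c\|x_t\|\min_i\pi_t(i)$.

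Up to time $t_0$ the iterates are bounded by a constant that depends on $t_0$. So we may take $\bar\epsilon$ so small that the decay changes $\|x_{t+1}\|^2$ by at most $\eta_t^2$ at each step $t<t_0$. Along the prescribed path,
\[
\|x_{t+1}\|^2\le\|x_t\|^2-2\eta_t\ip{x_t}{g_t}+C\eta_t^2 ,
\]
where $C$ does not depend on $t_0$. Hence $\|x_t\|\le C$ and $\min_i\pi_t(i)\ge c$, uniformly in $t_0$. It follows that
\[
\|x_{t+1}\|^2\le(1-c\eta_t)\|x_t\|^2+C\eta_t^2,
\]
where we may assume $c\sup_t\eta_t\le1$. By \textbf{(A:1)}, the solution of the corresponding equality tends to zero. So the path ends in $O$ if $t_0$ is large. Each prescribed step has conditional probability at least some $c>0$, and we take $q=c^{t_0}$.
\end{proof}

We first treat a non-obtuse simplex. Let $(a,b)$ attain the minimum in \eqref{eq:psi}. Write $|j|=\dist(a,j)$, and let $\B$ be the set of the other $K-2$ actions. Consider the bandit
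\begin{equation}\label{eq:inst}
r_a=\tfrac12,\qquad r_b=\tfrac12+\Delta,\qquad r_j=\tfrac14\quad(j\in\B),
\end{equation}
where $0\le\Delta\le\frac14$. Since $J=\frac12+\Delta\pi(b)-\frac14\pi(\B)$, we have
\begin{equation}\label{eq:adv}
-A_t(j)\ge\tfrac14\pi_t(a)\quad(j\in\B),\qquad\qquad \Delta\pi_t(a)\le A_t(b)\le\Delta+\pi_t(\B).
\end{equation}
Put $y_i(t)=y_i(z_t)$ and $\xi_t(i)=-\ip{\nu_i}{M_{t+1}}$. Then \eqref{eq:rec} reads
\begin{equation}\label{eq:y}
y_i(t+1)=(1-\epsilon_t\eta_t)y_i(t)-\eta_t\pi_t(i)A_t(i)+\eta_t\xi_t(i).
\end{equation}

Let $\chi_j=\zeta_a-\zeta_j$. The vectors $\chi_j$, $j\ne a$, form a basis of $W$, and $z=\sum_{j\ne a}y_j(z)\chi_j$. Consequently, for $i\ne a$,
\begin{equation}\label{eq:green}
\log\frac{\pi_z(a)}{\pi_z(i)}=\sum_{j\ne a}G_{ij}y_j(z),\qquad G_{ij}=\ip{\chi_i}{\chi_j}\le4 .
\end{equation}
We claim that $\sigma=\min_{i,j\ne a}G_{ij}$ is positive. Since $y_i=\sum_{j\ne a}L_{ij}\log(\pi_z(a)/\pi_z(j))$, the matrix $G$ is the inverse of $L$ with row and column $a$ deleted. Let $P'$ be $P$ with the same deletion. Then $G=\big(\sum_{k\ge0}(P')^k\big)\operatorname{diag}(1/L_{jj})$, and the series converges because the walk reaches $a$. The graph stays connected when $a$ is removed, because a vertex separated from $b$ by $a$ would be at distance more than $D$ from $b$. So every entry of $G$ is positive.

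\begin{lemma}\label{lem:trap}
For every $E\ge1$ there are $Y_*,c_0,\bar\epsilon>0$, independent of $t_0$, with the following property. Let $\epsilon\le\bar\epsilon$ and $\Delta=c_0\Psi(\epsilon)$. Suppose that $\sup_{t,i}|\Sm_t[\xi(i)]|\le1$ and that $z_{t_0}$ lies in the nonempty open set
\[
O_E=\Big\{z\in W:\ |y_b|<E,\quad \min_{j\in\B}y_j>-E,\quad \sum_{j\in\B}y_j>Y_*\Big\}.
\]
Then $\pi_t(a)\ge\frac12$, and hence $\gap(z_t)\ge\Delta/2$, for all $t_0\le t\le T_\epsilon$.
\end{lemma}
\begin{proof}
For $i\ne a$, define $\tilde y_i$ by \eqref{eq:y} with the term $\eta_t\xi_t(i)$ removed, keeping the actual $\pi_t$ and $A_t$. Start from $\tilde y_b(t_0)=0$ and $\tilde y_j(t_0)=\max(y_j(t_0),0)$ for $j\in\B$. Then $|y_i-\tilde y_i|\le E+1$ at all times. By \eqref{eq:adv}, $\tilde y_b\le0$ and $\tilde y_j\ge0$ for $j\in\B$. Put $Y_t=\sum_{j\in\B}\tilde y_j(t)$. We prove by induction that
\begin{equation}\label{eq:hyp}
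Y_t\ge Y_*\qquad\text{and}\qquad \tilde y_b(t)\ge-1 .
\end{equation}
This holds at $t_0$. Whenever it holds, \eqref{eq:green} gives, with $C_1=4K(E+1)$,
\begin{equation}\label{eq:sand}
\pi_t(a)\,e^{-4Y_t-C_1}\le\pi_t(i)\le e^{C_1-\sigma Y_t}\qquad(i\ne a).
\end{equation}
We take $Y_*$ so large that $Ke^{C_1-\sigma Y_*}\le\frac12$. Then \eqref{eq:hyp} implies $\pi_t(a)\ge\frac12$.

Let $t\le T_\epsilon$, and assume \eqref{eq:hyp} at the times $t_0,\dots,t-1$. By \eqref{eq:adv}, $-A_n(j)\ge\frac18$ at these times for $j\in\B$. So
\begin{equation}\label{eq:dom}
\Sm_n[\pi(j)]\le8\tilde y_j(n)\qquad(j\in\B,\ t_0\le n\le t).
\end{equation}

\emph{Step 1: $Y_t\ge Y_*$.} If $Y_{t-1}\ge2Y_*$, this follows from $\epsilon_{t-1}\eta_{t-1}\le\frac12$. Otherwise \eqref{eq:sand} gives
\[
Y_t-Y_{t-1}\ge\eta_{t-1}\big(\tfrac1{16}e^{-8Y_*-C_1}-2Y_*\bar\epsilon\big).
\]
This is nonnegative once $\bar\epsilon$ is small in terms of $Y_*$.

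\emph{Step 2: $\Sm_t[\pi(b)\pi(\B)]\le\frac12$.} By \eqref{eq:sand}, the sum is at most $e^{C_1}\Sm_t[\pi(\B)e^{-\sigma Y}]$. By \eqref{eq:dom}, Lemma~\ref{lem:sums}(iii) applies with $F=Y$ and $\Lambda=8$. It gives the claim if $Y_*$ is large in terms of $C_1$ and $\sigma$.

\emph{Step 3: $\Sm_t[\pi(b)]\le C/\Psi(\epsilon)$.} In this step the constants depend only on $E$ and the features. Put $I_i=\Sm_t[\pi(i)]$, so that $I_i\le m_t\le\ell_0$. H\"older's inequality gives $\Sm_t[\prod_j\pi(j)^{P_{ij}}]\le\prod_jI_j^{P_{ij}}$. Since $y_b\ge-E-2$ before time $t$, identity \eqref{eq:star} yields
\begin{equation}\label{eq:Ib}
I_b\le C\prod_jI_j^{P_{bj}} .
\end{equation}
For $j\in\B$, split $I_j$ according to whether $\tilde y_j\le h$. Use Lemma~\ref{lem:sums}(ii) and \eqref{eq:dom} on the first part, and \eqref{eq:star} on the second. This gives
\[
I_j\le8h+1+Ce^{-h/L_{jj}}\max_{i\sim j}I_i .
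\]
Choosing $h=L_{jj}\log(2+\max_{i\sim j}I_i)$, we obtain
\begin{equation}\label{eq:Ij}
I_j\le C\log\big(2+\max_{i\sim j}I_i\big)\qquad(j\in\B).
\end{equation}

We claim that, for $1\le k\le D$, every $j\in\B$ with $|j|\ge k$ has $I_j\le C\ell_k$. For $k=1$ this follows from \eqref{eq:Ij} and $I_i\le\ell_0$. Suppose that it holds for some $k\le D-1$. The neighbours of $b$ are at distance at least $D-1\ge k$ from $a$, so they lie in $\B$, and \eqref{eq:Ib} gives $I_b\le C\ell_k$. Thus $I_i\le C\ell_k$ for every $i$ with $|i|\ge k$. These include all neighbours of any $j$ with $|j|\ge k+1$. So \eqref{eq:Ij} proves the claim for $k+1$.

We now have $I_j\le C\ell_{|j|}$ for all $j\ne b$. By \eqref{eq:Ib} and the choice of $(a,b)$,
\[
I_b\le C\ell_{D-1}^{\,p}\ell_D^{\,1-p}=C/\Psi(\epsilon).
\]

\emph{Step 4.} By \eqref{eq:adv} and Steps 2 and 3,
\[
-\tilde y_b(t)=\Sm_t[\pi(b)A(b)]\le\Delta I_b+\tfrac12\le Cc_0+\tfrac12 .
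\]
Taking $c_0\le\min(\frac14,\frac1{2C})$ completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Case 1: a non-obtuse simplex.} Take $E=1$ in Lemma~\ref{lem:trap}. Choose $t_0$ so large that Lemma~\ref{lem:steer} applies to $O_1$ and that, by Lemma~\ref{lem:sums}(i), the noise condition has conditional probability at least $\frac12$. Then reduce $\bar\epsilon$ as Lemma~\ref{lem:steer} requires. Lemma~\ref{lem:trap} gives the result.

\emph{Case 2: some $\zeta_b$ lies in the convex hull of the other features.} Then $\pi_z(b)\le\frac12$ for all $z$. If $r_b=\frac34$ and all other means are $\frac12$, the gap is always at least $\frac18$.

\emph{Case 3: all other features.} Each feature is now strictly separated from the others by a hyperplane. For an action $a$, put $\chi_j=\zeta_a-\zeta_j$, and let $z^\circ$ be the shortest vector with $\ip{z^\circ}{\chi_j}\ge1$ for all $j\ne a$. The optimality conditions give $z^\circ=\sum_{j\ne a}\omega_j\chi_j$, where $\omega_j\ge0$, and $\omega_j=0$ unless constraint $j$ is tight.

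We can choose $a$ so that some constraint is slack. If the features are affinely independent, choose $a$ with $L_{ia}>0$ for some $i\ne a$. Were all constraints tight, we would have $z^\circ=\nu_a$ and $\omega_i=y_i(\nu_a)=-L_{ia}<0$. If they are dependent, take a relation $\sum_i\beta_i\zeta_i=0$ with $\sum_i\beta_i=0$, and choose $a$ with $\beta_a\ne0$. Were all constraints tight, we would have $0=\sum_{j\ne a}\beta_j\ip{z^\circ}{\chi_j}=-\beta_a$. So there are $b\ne a$ and $\tau\in(0,1]$ with $\ip{z^\circ}{\chi_b}\ge1+\tau$ and $\omega_b=0$.

Fix $\kappa>0$ with $\kappa\max_j\omega_j\le\frac14$. Take $r_a=\frac12$, $r_b=\frac34$, and $r_j=\frac12-\kappa\omega_j$ otherwise. Let $z=\lambda z^\circ+x$ with $\lambda\ge0$ and $\|x\|\le1$. Then $\pi_z(j)=\pi_z(a)e^{-\lambda\ip{z^\circ}{\chi_j}-\ip{x}{\chi_j}}$. In particular, $|A_z(a)|\le1-\pi_z(a)\le Ce^{-\lambda}$ and $\pi_z(b)\le e^{2-(1+\tau)\lambda}$. Therefore
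\[
\nabla J(z)=-\sum_{j\ne a}\pi_z(j)\big(A_z(a)+r_j-r_a\big)\chi_j
=\kappa e^{-\lambda}\sum_{j\ne a}\omega_je^{-\ip{x}{\chi_j}}\chi_j+O\big(e^{-(1+\tau)\lambda}\big).
\]
Since $s(e^{-s}-1)\le0$ for all real $s$, it follows that
\begin{equation}\label{eq:mono}
\ip{x}{\nabla J(z)-\kappa e^{-\lambda}z^\circ}\le Ce^{-(1+\tau)\lambda}.
\end{equation}

Let $\lambda_{t_0}=\lambda_*\ge3$ and $\lambda_{t+1}=(1-\epsilon_t\eta_t)\lambda_t+\eta_t\kappa e^{-\lambda_t}$. Then $\Sm_t[e^{-\lambda}]\le\lambda_t/\kappa$. As in Step 1 above, $\lambda_t\ge\lambda_*$ for all $t$ if $2\lambda_*\bar\epsilon\le\kappa e^{-2\lambda_*}$. The difference $x_t=z_t-\lambda_tz^\circ$ satisfies
\[
x_{t+1}=(1-\epsilon_t\eta_t)x_t+\eta_t\big(\nabla J(z_t)-\kappa e^{-\lambda_t}z^\circ+M_{t+1}\big).
\]
Put $\xi_n=2(1-\epsilon_n\eta_n)\ip{x_n}{M_{n+1}}\mathbf 1\{\|x_n\|\le1\}$. If $\|x_n\|\le1$ for $t_0\le n<t$, then squaring and using \eqref{eq:mono} gives
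\[
\|x_t\|^2\le\|x_{t_0}\|^2+C\Sm_t[e^{-(1+\tau)\lambda}]+\Sm_t[\xi]+C\sum_{n\ge t_0}\eta_n^2 .
\]
We make each of the four terms at most $\frac14$ for all $t$. For the second, take $\lambda_*$ large and use Lemma~\ref{lem:sums}(iii). For the last two, take $t_0$ large; by Lemma~\ref{lem:sums}(i), the bound on the third then has conditional probability at least $\frac12$. For the first, use Lemma~\ref{lem:steer}.

By induction, $\|x_t\|\le1$ for all $t\ge t_0$, with a probability bounded below uniformly in the schedule. On this event $\pi_t(b)\le\frac12$, so $\gap(z_t)\ge\frac18$.
\end{proof}

Theorem~\ref{thm:main}(ii) is the case $\epsilon_t\equiv\epsilon$, for which $T_\epsilon=\infty$.

\subsection{Showing that the trap is likely (Theorem~\ref{thm:half})}

Take $\{a,b\}=\{1,2\}$. For one-hot and for pinned features, both orderings of this pair attain the minimum in \eqref{eq:psi}, and
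\[
X_t:=y_b(t)-y_a(t)=\log\frac{\pi_t(a)}{\pi_t(b)} .
\]
We first show that an exact tie is always broken. The middle part of the proof is a non-convergence argument in the style of Pemantle \cite{Pem}.

\begin{lemma}\label{lem:tie}
Consider \eqref{eq:inst} with $\Delta=0$ and $\epsilon_t\equiv0$. Almost surely, each $y_j(t)$ with $j\in\B$ is bounded below, $\sum_{j\in\B}y_j(t)\to\infty$, and one of the sequences $y_a(t)$, $y_b(t)$ is bounded.
\end{lemma}
\begin{proof}
The series $\sum_t\eta_t\xi_t(i)$ converge almost surely. For $j\in\B$ the drift in \eqref{eq:y} is positive, so $y_j$ is bounded below. Put
\[
U_t=\tfrac14\sum_{n<t}\eta_n\pi_n(\B)\big(1-\pi_n(\B)\big).
\]
Then $\sum_{j\in\B}y_j(t)=-y_a(t)-y_b(t)=U_t+O(1)$. If $U_t$ were bounded, all drifts would be absolutely summable and $z_t$ would converge. The factors $\pi_n(\B)(1-\pi_n(\B))$ would then be bounded away from zero, and \textbf{(A:1)} would make $U_t$ unbounded. So $U_t\to\infty$. Also,
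\begin{equation}\label{eq:X}
X_{t+1}=X_t+\tanh(X_t/2)(U_{t+1}-U_t)+\eta_t\big(\xi_t(b)-\xi_t(a)\big).
\end{equation}

We show that $\Prob(X_t\to0)=0$. Let $\xi'_n=\sgn(X_n)(\xi_n(b)-\xi_n(a))$ when $\pi_n(a),\pi_n(b)\ge\frac13$, with $\sgn0=1$. Otherwise let $\xi'_n$ be an independent random sign, which we add to the filtration. These are bounded martingale differences. Their conditional variances are at least some $c>0$: in the first case, action $a$ has probability bounded below, and its reward enters $\xi_n'$ with a coefficient of size $\rho_n(1-\pi_n(a)+\pi_n(b))\ge\frac29$.

Put $Z_t=\sum_{n\ge t}\eta_n\xi'_n$ and $s_t^2=\sum_{n\ge t}\eta_n^2$. Conditionally on $\F_t$, we have $\E Z_t=0$ and $\E Z_t^2\ge cs_t^2$, and Burkholder's inequality gives $\E Z_t^4\le Cs_t^4$. By H\"older's inequality, $\E Z_t^+=\frac12\E|Z_t|\ge cs_t$. By Cauchy--Schwarz, $\Prob(Z_t>0\,|\,\F_t)\ge c$. L\'evy's zero-one law now shows that, almost surely, $Z_t>0$ infinitely often.

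Suppose that $X_t\to0$. Then $y_a,y_b\to-\infty$. For $j\in\B$ we have $\log(\pi_t(a)/\pi_t(j))=y_j-y_a$, except for the pinned action, where it equals $-y_a$. In both cases it tends to infinity, so $\pi_t(a),\pi_t(b)\to\frac12$. By \eqref{eq:X}, $|X_{n+1}|\ge|X_n|+\eta_n\xi'_n$ for all large $n$. Summing gives $Z_t\le0$ for all large $t$, which has probability zero.

So, almost surely, there is $h>0$ with $|X_t|\ge2h$ infinitely often. Take such a $t$ after which all partial sums of the noise in \eqref{eq:X} are at most $h$ in absolute value. Say $X_t\ge2h$. By induction, $X_n\ge h+\tanh(h/2)(U_n-U_t)$ for all $n\ge t$. The drift of $y_b$ at step $n$ is $-(U_{n+1}-U_n)/(1+e^{X_n})$. This is summable because $U$ has bounded increments. So $y_b$ is bounded. If $X_t\le-2h$, then $y_a$ is bounded in the same way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
Label the pair so that, in Lemma~\ref{lem:tie}, $y_b$ is bounded with probability at least $\frac12$. Fix $q<q'<\frac12$. For large $E$, and then for all large $t_0$, that process satisfies $\Prob(z_{t_0}\in O_E)>q'$. Take $t_0$ also so large that the noise condition of Lemma~\ref{lem:trap} has conditional probability at least $q/q'$.

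There are finitely many action--reward histories of length $t_0$. By \textbf{(A:3)}, the probability of each history and its endpoint $z_{t_0}$ are continuous in $(\Delta,\epsilon_0,\dots,\epsilon_{t_0-1})$. The set $O_E$ is open, and $\Delta=c_0\Psi(\epsilon)\to0$ as $\epsilon\to0$. So $\Prob(z_{t_0}\in O_E)>q'$ remains true when $\bar\epsilon$ is small. Lemma~\ref{lem:trap} completes the proof.
\end{proof}

\section{Application to Reinforcement Learning Algorithms}\label{sec:app}

We now check that the two actor-critic algorithms of \cite{DGB} reduce to \eqref{eq:rec} on a bandit. We change signs to pass from costs to rewards, and take the critic feature $\phi=1$. If rewards must be functions of the transition, use two states $0$ and $1$ with identical features, move to state $1$ with probability $r_i$ under action $i$, and pay the label of the next state.

\subsection{Off-Policy Actor-Critic}
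The algorithm of \cite[Section~5.2]{DGB} has a two-timescale gradient critic. On a bandit it reads
\[
u_{t+1}=u_t+\alpha_t\rho_t(\delta_t-u_t),\qquad\theta_{t+1}=\theta_t+\beta_t\rho_t(\delta_t-\gamma u_t),\qquad\delta_t=R_{t+1}-v_t,
\]
with $v_t=(1-\gamma)\theta_t$. After a deterministic time, $\alpha_t\rho_t\le1$ and $\beta_t\rho_t\le1$. From then on, $u_{t+1}$ is a convex combination of $u_t$ and $R_{t+1}-v_t$, while $v_{t+1}$ is a convex combination of $v_t$ and $R_{t+1}-\gamma u_t$. So the box $\{|v|\le B,\ |u|\le B+1\}$ is invariant for every $B\ge(1+\gamma)/(1-\gamma)$. A large $B$ also covers the finitely many earlier steps. The argument is unchanged if $\gamma u_t$ carries the extra factor $\alpha_t$ printed in \cite{DGB}.

The critic depends continuously on the policies, through the ratios $\rho_t$, so \textbf{(A:3)} holds. Theorems~\ref{thm:main}, \ref{thm:lower} and~\ref{thm:half} therefore apply to the full three-timescale algorithm, however widely its timescales are separated.

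\subsection{Constrained Actor-Critic}
Consider the algorithm of \cite[Section~5.3]{DGB} with no constraints, or with constraint costs and thresholds equal to zero. Its actor features are the scores $\nabla\log\pi_z$, as in \cite{BL}. On a bandit the value terms in $\delta_t$ cancel. The baseline is the average-reward estimate, which after finitely many steps is a convex combination of its previous value and the last reward. So \textbf{(A:3)} holds, and the same three theorems apply with on-policy sampling.

\subsection{A Penalty with a Dead Zone}
Stability does not itself force this loss. Consider a penalty that acts only when two probabilities differ by a factor of more than $1/\epsilon$:
\[
\Omega(z)=\tfrac12\sum_{i,j}f_{ij}(z)^2,\qquad f_{ij}(z)=\max\big(\ip{z}{\zeta_i-\zeta_j}-\log\tfrac1\epsilon,\ 0\big).
\]
Its gradient is Lipschitz. As $c\to\infty$, $\nabla\Omega(cz)/c$ tends to $\sum_{i<j}(\zeta_i-\zeta_j)(\zeta_i-\zeta_j)^{\top}z$, and this matrix is positive definite on $W$. So $\Omega$ gives a stable scaled ODE on $W$, as weight decay does.

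\begin{theorem}\label{thm:dead}
Assume \textbf{(A:1)}--\textbf{(A:3)}, let the features be affinely independent, and let $0<\epsilon<1$. On every bandit, the iterates $z_{t+1}=z_t+\eta_t(g_t-\nabla\Omega(z_t))$ are almost surely bounded and satisfy $\limsup_t\gap(z_t)\le eK^2\epsilon$.
\end{theorem}
\begin{proof}
The function $\Omega-J$ is coercive on $W$. By Lemma~\ref{lem:BT}, the iterates are bounded, and it suffices to bound the gap at a stationary point $z$. Taking inner products with $\nu_i$ gives
\[
\pi_z(i)A_z(i)=\sum_j(f_{ij}-f_{ji}).
\]
Let $a$ be a most likely action and $k$ a least likely one. All $f_{kj}$ vanish, so $f_{ak}\le\pi_z(k)\le1$. This gives $\pi_z(k)\ge\epsilon/(eK)$. If $f_{ak}>0$, then $\pi_z(k)<\epsilon$. So in all cases $f_{ij}\le f_{ak}\le\epsilon$ for every $i,j$.

If $A_z(b)>0$, then some $f_{bj}$ is positive, so $\pi_z(b)\ge\pi_z(k)/\epsilon\ge1/(eK)$. Hence $A_z(b)\le K\epsilon/\pi_z(b)\le eK^2\epsilon$.
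\end{proof}

\section{Conclusions}\label{sec:conc}

On one-state problems, the stationarity guarantee for a softmax actor with weight decay can be improved to a reward guarantee of order $\Psi(\epsilon)$, and no further. This order is at best about $\epsilon^{1/(K-1)}$, and it depends sharply on how the policies are parameterized. For affinely independent features, a penalty with a dead zone avoids the loss.

Three questions remain open. First, our constants depend on the features, and we have not tracked their growth with $K$. Second, with several states the off-policy ODE need not be a gradient flow. Theorem~\ref{thm:upper} covers its equilibria but not any other recurrent sets that it may have. Third, we have no upper bound when actor parameters are shared between states.

\end{document}
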